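\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of Privacy Loss under Time Series Matching of Dependent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing the names from a collection of data traces gives little protection if the traces can be matched to records of past behavior. Takbiri, Chen, Goeckel, Houmansadr, and Pishro-Nik proved that, among $n$ users with Gaussian traces, a member of a group of $s$ dependent users can be identified once the learning and observed traces have length $n^{2/s+\alpha}$ for some $\alpha>0$. We give a short, self-contained proof. We hold all traces outside the target's group fixed and use only the randomness of the $s$ users inside it, so that no mean or covariance of the other groups has to be estimated accurately. The argument also proves more: any lengths that grow faster than $n^{2/s}$ suffice, and the other traces may be arbitrary, provided they are independent of the target's group.
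\end{abstract}

\section{Introduction}
\label{intro}

Internet of Things (IoT) services collect long time series from their users. A common safeguard is anonymization, in which the series are released under pseudonyms. An adversary who has seen how the users behaved in the past can try to undo it by statistical matching, and it is natural to ask how much data such an attack needs.

Optimal matching rules for a fixed number of users are studied in~\cite{unnikrishnan,naini}. In the Bayesian setting of~\cite{profiles}, the users' parameters are random and the number of users $n$ grows. That setting was extended to dependent users in~\cite{dependent}, to dependent Gaussian traces in~\cite{gaussian}, and to an adversary with finite learning data in~\cite{limits}. Takbiri et al.~\cite{source} combined these features. Their main theorem says that a user in a group of size $s$ has no privacy if the observed and learning traces have lengths $m=\Omega(n^{2/s+\alpha})$ and $l=\Omega(n^{2/s+\alpha'})$, where $\alpha,\alpha'>0$.

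The proof in~\cite{source}, which is the only one we know, controls the whole population. It first recovers the entire dependency graph by~\cite[Lemma~1]{gaussian}, whose proof applies the Marcinkiewicz--Zygmund inequality to every pair of users. It then shows that the true means of all competing groups are far from those of the target's group, in a distance minimized over $s!$ permutations. Concentration bounds, uniform over the groups, carry this separation to the learning averages and from there to the observed averages. The same chain of estimates is then repeated inside the group.

Our contribution is to show that none of this control over the population is needed. Whatever the other traces are, and however badly they are clustered, they form at most $n$ clusters of size $s$. Once those traces are fixed, each cluster is a fixed list of $s$ averages, and the $s$ random means of the target's group all fall within $\Delta$ of that list with probability $O(\Delta^s)$. This observation replaces the recovery of the entire graph, the uniform concentration of averages, and the transfer of separation between data sets. What remains uses the law of large numbers, Chebyshev's inequality, and one Gaussian tail bound. The factors $n^{\alpha}$ and $n^{\alpha'}$ drop out as well.

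Several ingredients come from earlier work. The plan of clustering by correlation and then matching means, and the count $n\Delta^s$ behind the exponent $2/s$, are from~\cite{dependent,gaussian,source}. The same count governs geometric planted matching~\cite{kunisky,schwengber}. Thresholding a sample covariance matrix into components is standard~\cite{mazumder,tan}, and it is classical that the null law of a sample correlation needs only one of the two samples to be Gaussian. The idea of finding a small random group in an arbitrary background, using only the group's own randomness, appears in the attack of Backstrom, Dwork, and Kleinberg on anonymized social networks~\cite{backstrom}.

Section~\ref{frame} recalls the model, Section~\ref{analysis} gives the attack and the proof, and Section~\ref{conclusion} concludes.

\section{Framework}
\label{frame}

We use the model of~\cite{source}. Each user $u\in\{1,\ldots,n\}$ has a mean $\mu_u$, and the means are drawn independently from a density bounded by $\delta$. User $u$ has an actual trace and a learning trace,
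\begin{align*}
\mathbf{X}_u&=[X_u(1),\ldots,X_u(m)]^T,\\
\mathbf{W}_u&=[W_u(1),\ldots,W_u(l)]^T .
\end{align*}
Given the means, each data point of user $u$ has law $N(\mu_u,\sigma^2)$, and the data are i.i.d.\ over time and independent between the two sets. At any one time the users' data are jointly Gaussian, as in~\cite{gaussian}, with covariances $\mathrm{Cov}_{uv}\ge 0$. The observed traces are $\mathbf{Y}_{\Pi(u)}=\mathbf{X}_u$, where $\Pi$ is a random permutation. A bar denotes the average of a trace, as in $\overline{X}_u$.

\smallskip
\noindent\textbf{Association Graph:}
Distinct users $u$ and $v$ are adjacent in the association graph $G$ if $\mathrm{Cov}_{uv}>0$, and are independent otherwise. The connected components of $G$ are called groups. Let $S=\{1,\ldots,s\}$ be the group of user~1, and call $\mathbf{X}_v$, $v\notin S$, the \emph{outside traces}. We use only one property of them:
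\begin{itemize}
\item[(I)] The means and actual traces of the users in $S$ are independent of the collection of outside traces.
\end{itemize}
As is implicit in~\cite{source}, the quantities $s$, $\sigma$, $\delta$ and the covariances within $S$ stay fixed as $n\to\infty$; Remark~\ref{vary} relaxes this. ``With high probability'' means with probability tending to $1$.

\smallskip
\noindent\textbf{Adversary Model:}
The adversary has the labeled learning traces, the observed traces, and the graph $G$. The permutation, the means, and the values of the covariances are unknown.

\begin{define}[\cite{profiles,source}]
User $u$ has \emph{no privacy} at time $k$ if the adversary has an estimator $\widehat{X}_u(k)$ such that $\mathbb{P}\big(\widehat{X}_u(k)\neq X_u(k)\big)\to0$ as $n\to\infty$.
\end{define}

\section{Impact of the Learning Data of One Group on Privacy}
\label{analysis}

For a trace $\mathbf{x}$, let $\mathbf{x}^{\circ}$ be the result of subtracting its average from each entry. The sample correlation of two traces is
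\[
R(\mathbf{x},\mathbf{y})=\frac{\langle\mathbf{x}^{\circ},\mathbf{y}^{\circ}\rangle}{\|\mathbf{x}^{\circ}\|_2\,\|\mathbf{y}^{\circ}\|_2},
\]
taken to be $0$ if either trace is constant. The attack has three steps.
\begin{enumerate}
\item Form a graph $\widetilde{G}$ by joining two observed traces whenever their sample correlation exceeds $m^{-1/4}$.
\item Among the components $K$ of $\widetilde{G}$ with $s$ vertices, choose one that minimizes
\[
d(K)=\max_{u\in S}\,\min_{v\in K}\,\big|\overline{W}_u-\overline{Y}_v\big| .
\]
\item Assign to user~1 the trace in the chosen component whose average is nearest to $\overline{W}_1$.
\end{enumerate}
If there is a tie, or no component of size $s$, the adversary chooses arbitrarily. Otherwise the output does not depend on the pseudonyms, so in the analysis we index the traces by their owners and write $\mathbf{X}_v$ for $\mathbf{Y}_v$.

We first show that Step~1 isolates the group of user~1. We make no claim about the rest of $\widetilde{G}$.

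\begin{lem}
\label{component}
If $m\ge n^{2/s}$ for all large $n$, then with high probability $S$ is a component of $\widetilde{G}$.
\end{lem}

\begin{proof}
For $u,v\in S$, the law of large numbers gives $\|\mathbf{X}_u^{\circ}\|_2^2/m\to\sigma^2$ and $R(\mathbf{X}_u,\mathbf{X}_v)\to\mathrm{Cov}_{uv}/\sigma^2$ in probability. Hence, with high probability, every edge of $G$ within $S$ belongs to $\widetilde{G}$, so that $S$ is connected in $\widetilde{G}$, and
\begin{equation}
\label{norm}
\|\mathbf{X}_u^{\circ}\|_2\ge\sigma\sqrt{m}/2\quad\text{for all }u\in S.
\end{equation}

Now let $u\in S$ and $v\notin S$, and condition on $\mathbf{X}_v$. A constant trace has no neighbors. Otherwise $\mathbf{a}=\mathbf{X}_v^{\circ}/\|\mathbf{X}_v^{\circ}\|_2$ is a fixed unit vector whose entries sum to zero, so by (I),
\[
\xi=\langle\mathbf{X}_u^{\circ},\mathbf{a}\rangle=\langle\mathbf{X}_u,\mathbf{a}\rangle\sim N(0,\sigma^2).
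\]
If \eqref{norm} holds and $u,v$ are joined, then $\xi>\sigma m^{1/4}/2$, an event of probability at most $e^{-\sqrt{m}/8}$. There are at most $sn$ such pairs, and $sn\,e^{-\sqrt{m}/8}\to0$.
\end{proof}

Delete $S$ from $\widetilde{G}$, and call each component of the remaining graph that has $s$ vertices a \emph{decoy}. A decoy need not be a true group. What matters is that the decoys are determined by the outside traces alone.

\begin{lem}
\label{separation}
For any $\Delta>0$, both of the following hold except with probability at most $n(6s\delta\Delta)^s+8s\delta\Delta$.
\begin{itemize}
\item[(a)] For every decoy $K$ there is a user $u\in S$ such that $|\mu_u-\overline{X}_v|>3\Delta$ for all $v\in K$.
\item[(b)] $|\mu_u-\mu_1|>4\Delta$ for $u=2,\ldots,s$.
\end{itemize}
\end{lem}

\begin{proof}
Condition on the outside traces. This fixes the decoys, of which there are at most $n$, and their averages. By (I), $\mu_1,\ldots,\mu_s$ are still independent with densities at most $\delta$. A decoy $K$ violates (a) only if all $s$ of these means lie in the fixed set
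\[
\bigcup_{v\in K}\big[\overline{X}_v-3\Delta,\ \overline{X}_v+3\Delta\big],
\]
whose length is at most $6s\Delta$. This has probability at most $(6s\delta\Delta)^s$. Likewise, each $u\in\{2,\ldots,s\}$ violates (b) with probability at most $8\delta\Delta$. Summing these bounds proves the lemma.
\end{proof}

The two lemmas yield the main theorem. Its hypotheses hold in particular when $m=\Omega(n^{2/s+\alpha})$ and $l=\Omega(n^{2/s+\alpha'})$ with $\alpha,\alpha'>0$, so it contains~\cite[Theorem~1]{source}.

\begin{thm}
\label{main}
In the model of Section~\ref{frame}, suppose that
\begin{itemize}
\item the adversary knows $G$, or just the set $S$;
\item the learning length satisfies $l/n^{2/s}\to\infty$;
\item the observed length satisfies $m/n^{2/s}\to\infty$.
\end{itemize}
Then the attack outputs $\mathbf{X}_1$ with high probability. Hence user~1 has no privacy at any time $k$.
\end{thm}

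\begin{proof}
Let $r=\min\{m,l\}$ and $\Delta=r^{-1/4}n^{-1/(2s)}$. Then $r\Delta^2\to\infty$ and $n\Delta^s\to0$. By Chebyshev's inequality,
\begin{equation}
\label{averages}
|\overline{X}_u-\mu_u|\le\Delta\ \text{ and }\ |\overline{W}_u-\mu_u|\le\Delta\quad\text{for all }u\in S,
\end{equation}
except with probability at most $2s\sigma^2/(r\Delta^2)\to0$. So \eqref{averages} and the conclusions of both lemmas hold together with high probability. Suppose that they do.

By Lemma~\ref{component}, the components compared in Step~2 are $S$ and the decoys. By \eqref{averages}, $d(S)\le2\Delta$. By \eqref{averages} and (a), $d(K)>2\Delta$ for every decoy $K$. Thus Step~2 chooses $S$. By \eqref{averages} and (b),
\[
|\overline{X}_1-\overline{W}_1|\le2\Delta<|\overline{X}_u-\overline{W}_1|\quad\text{for }u=2,\ldots,s,
\]
so Step~3 outputs $\mathbf{X}_1$.
\end{proof}

The same proof covers an adversary with exact prior knowledge, and so also gives~\cite[Theorem~2]{source}.

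\begin{thm}
\label{known}
In the model of Section~\ref{frame}, suppose that
\begin{itemize}
\item the adversary knows $S$ and the means $\mu_1,\ldots,\mu_s$;
\item the observed length satisfies $m/n^{2/s}\to\infty$.
\end{itemize}
Then user~1 has no privacy at any time $k$.
\end{thm}

\begin{proof}
Replace $\overline{W}_u$ by $\mu_u$ in the attack and in the proof of Theorem~\ref{main}, and take $r=m$.
\end{proof}

\begin{rem}
The outside traces entered only through (I). Both theorems therefore remain true if those traces are non-Gaussian, dependent over time, or deterministic. The attack does not use the learning data of users outside $S$, or the values of $\sigma$ and $\delta$.
\end{rem}

\begin{rem}
\label{vary}
The group may also vary with $n$. Each sample variance or covariance within $S$ has mean squared error $O(\sigma^4/m)$, so Chebyshev's inequality can replace the law of large numbers in Lemma~\ref{component}. This gives two extensions.

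First, for fixed $s$, the covariances on the edges of $S$ may tend to zero, provided $m^{1/4}\mathrm{Cov}_{uv}\to\infty$. This includes covariances at the detection threshold $m^{-1/5}$ of~\cite[Lemma~1]{gaussian}.

Second, suppose that these covariances are bounded away from zero and that $r=\Omega(n^{2/s+\alpha})$ for a fixed $\alpha>0$. Then $s$ may grow as $O(n^{\alpha/4})$. Indeed, Lemma~\ref{component} fails with probability at most $O(s^2/m)+sn\,e^{-\sqrt{m}/8}\to0$. With $\Delta=n^{-1/s-\alpha/3}$, both $s\Delta n^{1/s}$ and $s/(r\Delta^2)$ are $O(n^{-\alpha/12})$, so the error bounds for Lemma~\ref{separation} and \eqref{averages} also tend to zero.
\end{rem}

\section{Conclusion}
\label{conclusion}

We have given a short proof of the privacy loss theorem of~\cite{source} by conditioning on the traces outside the target's group. With those traces fixed, the group's own noise keeps it from being linked to them, and the group's own means keep it from being confused with any cluster that they form. A user in a group of size $s$ thus has no privacy as soon as both $m$ and $l$ grow faster than $n^{2/s}$, however the users independent of that group behave.

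\end{document}
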